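# Locating a Spectral Discontinuity of a Gaussian Field: Minimax Rates from a Bounded Jump to a Band Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian field is observed on a cube of side $N$ in $\mathbb Z^d$, $d\ge2$. Across an unknown surface of Hölder smoothness $\gamma>1$, its spectral density falls from order one to order $e^{-J}$. The surface is a graph in a known frequency box, and the density is sufficiently smooth on each side (Lipschitz suffices for $d=2$). The minimax error in locating the surface is shown to be of order
$$\big(N^{d+1}\min(J,N)^2\big)^{-\gamma/(2\gamma+d-1)}+N^{-\gamma},$$
uniformly in $1\le J\le\infty$. In particular, a $C^2$ band limit of a noise-free planar field can be found to within order $N^{-2}$, the square of the Fourier resolution. The rate is attained by a multistage estimate. The main lobe of each of its tapers lies on the quiet side and touches the surface. The same scheme gives the minimax rate for the dispersion surface of random waves in white noise of known, bounded variance.

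## §1. Introduction

Let $\{x_t:\ t\in\{1,\dots,N\}^d\}$, $d\ge2$, be a sample of a real, centered, stationary Gaussian field. Its spectral density $S$ is an even function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\mathrm{Cov}[x_t,x_{t'}]=\int S(f)e^{2\pi i(t-t')\cdot f}df$. Sidorenko and Riedel [11] estimate a discontinuous time series spectrum with one-sided kernels, which require the position of the discontinuity. For a field this position is a surface, which we call the edge. We determine how accurately the edge can be found, and how the accuracy depends on the spectral range.

Write $m=d-1$ and $f=(\xi,\eta)\in\mathbb T^m\times\mathbb T$. Fix a box $U=\Omega\times(\eta_1,\eta_2)$, where $\Omega$ is an open cube of side less than $1/2$ and $0<\eta_1<\eta_2<1/2$. Fix a closed cube $\Omega_0\subset\Omega$, a closed interval $I\subset(\eta_1,\eta_2)$, both with nonempty interior, and numbers $\gamma>1$, $M\ge2$. Let $\Phi$ be the set of $\phi:\Omega\to I$ with Hölder norm $\|\phi\|_{C^\gamma}\le M$. For integer $\gamma$ this means that the derivatives of order $\gamma-1$ are Lipschitz.

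For $1\le J\le\infty$, the class $\mathcal F_J$ consists of the even densities $0\le S\le2M$ that have the form
$$S(f)=A(f)\,1\{\eta\le\phi(\xi)\}+e^{-J}B(f),\qquad f\in U. \tag{1}$$
Here $\phi\in\Phi$, $A\ge1/M$, $B\ge0$ and $\|A\|_{C^s},\|B\|_{C^s}\le M$. All three functions are unknown, and $S$ is otherwise arbitrary outside $\pm U$. When $J=\infty$, the edge is part of the boundary of the spectral support. We assume
$$\frac{sd}{2s+d}>\mu\equiv\frac{m(\gamma-1)}{2\gamma+m}. \tag{2}$$
For $d=2$ this holds for every $\gamma$ as soon as $s\ge1$.

Our main result (Theorems 1 and 3) is that the minimax root mean square error for $\phi$ over $\mathcal F_J$ has the exact order
$$\delta\equiv\big(N^{d+1}J_N^2\big)^{-\gamma/(2\gamma+m)}+N^{-\gamma},\qquad J_N\equiv\min(J,N). \tag{3}$$
This holds at each point of $\Omega_0$ and in $L^2(\Omega_0)$, with constants independent of $J$. The effective resolution across the edge is $1/(NJ_N)$. It improves in proportion to the spectral range in decibels until $J$ reaches $N$.

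For smooth, positive time series spectra, the white noise approximation is justified in [4]. Neither of the usual approximations predicts (3). Take $d=\gamma=2$. Independent ordinates on the Fourier grid locate an edge to $N^{-1}$ at best. A fixed jump in white noise gives $N^{-4/3}$ in $L^1$, and so does noiseless sampling at $N^2$ random points [5]. The true rate runs from $N^{-6/5}$ for bounded $J$ to $N^{-2}$ for $J\ge N$.

Taniguchi [12] studies jump frequencies in parametric time series models with jumps of fixed size. Orthogonal polynomials for a weight with a fixed jump are analyzed in [3]. Minimax bounds for smooth spectra of fields are given in [10], and edges are reconstructed from exact Fourier coefficients in [7]. The substance of (3) is its dependence on $J$. We know of no published minimax rate for a nonparametric spectral edge with growing or infinite $J$.

Sections 2–4 construct the estimate, and Sec. 5 proves the lower bound. Section 6 treats spectra that are concentrated on a surface.

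## §2. Tapers that touch the edge

Constants $c,C>0$ depend only on the fixed quantities above, never on $N$ or $J$, and $N$ is large. An event is *overwhelming* if its complement has probability $O(N^{-a})$ for every $a$, uniformly over the class. A centered quadratic form $Z$ in Gaussian variables satisfies the standard bound
$$\mathbf P\big(|Z|>v\sqrt{\mathrm{Var}\,Z}\big)\le2e^{-cv}. \tag{4}$$

A *window* is a real trigonometric polynomial $V(f)=\sum v_ke^{2\pi ik\cdot f}$ of degree at most $N/3$ in each variable. Its coefficients form a taper, with output $y(V)=\sum v_kx_{t_0+k}$, where $t_0$ is a central site. Then
$$\mathbf E\,y(V)\overline{y(V')}=\int VV'S,\qquad \mathbf E\,y(V)y(V')=\int V(f)V'(-f)S(f)\,df. \tag{5}$$

Our windows use the change of variable of Dolph [2], in the multivariate form of McClellan [8]. Gaining resolution by placing a very large lobe where there is little power is the principle of super-gain antennas [13].

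Set $r=d+\lceil\gamma\rceil$, $n_*=\lfloor N/(4r)\rfloor$, $H=N^{-d/(2s+d)}$ and $H_1=(H/N)^{1/2}$. By (2) we can fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)sd/(2s+d)>\mu$. For a small constant $c_1$, chosen in Lemma 1, put
$$\Delta_*=\frac1{n_*\max(1,c_1J_N)}.$$
Each window has a *resolution* $\Delta\in[\Delta_*,H_1\log N]$, which determines
$$n=\min(n_*,\lfloor1/\Delta\rfloor),\qquad\lambda=\frac1{n\Delta}. \tag{6}$$
Thus $1\le\lambda\le\max(2,c_1J_N)$ and $\lambda/n\le5rc_1$.

Let $P_n$ be the polynomial of degree $r(n-1)$ with
$$P_n(\cos\vartheta)=\left(\frac{\sin(n\vartheta/2)}{n\sin(\vartheta/2)}\right)^{2r}.$$
Fix a closed cube $\Omega_1\subset\Omega$ with $\Omega_0$ in its interior. For a trial edge $\psi\in\Phi$ and $\xi\in\Omega_1$, the *touch point* is $f_0=(\xi,\psi(\xi))$ and the normal there is $\nu=(-\nabla\psi(\xi),1)$. With $u=(u',u_d)=f-f_0\in[-\frac12,\frac12]^d$, define
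$$z=\frac1\Delta\sum_i\nu_i\frac{\sin2\pi u_i}{2\pi}-n^2\sum_i\frac{\sin^2\pi u_i}{\pi^2},\qquad V(f)=P_n\Big(1+\frac z{dn^2}\Big). \tag{7}$$

The main lobe $\{z>0\}$ is nearly a ball, with radius of order $\lambda/n$, resting on the trial edge at $f_0$. Its height is exponential in $\lambda$, so the quiet side permits $\lambda$ of order $J$. The ball must also fit in $U$, which limits $\lambda$ to order $N$. At the touch point, $z$ changes by one over a normal distance of order $\Delta$.

For small $c_1$ the argument of $P_n$ is positive, and $n^2\sin^2(\vartheta/2)=-z/(2d)$. For $z>0$ we have $\vartheta=iv$ with $0<nv\le\sqrt z$, and $1\le\sinh(nv/2)/(n\sinh(v/2))\le e^{nv/2}$. Hence
$$0\le V\le C(1+|z|)^{-r}\ \ (z\le0),\qquad V\le e^{r\sqrt z}\ \ (z\ge0),\qquad V\ge c\ \ (z\ge-1). \tag{8}$$

Introduce the scaled coordinates $\alpha=n|u|$ and $\beta=\nu\cdot u/\Delta$, and the envelope $G=(1+\alpha^2+|\beta|)^{-r}$. The first term of $z$ is $\beta+O(\alpha^2\lambda/n)$. So for small $c_1$,
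$$\beta-2\alpha^2\le z\le\beta-\alpha^2/3,\qquad|\beta|\le C\lambda\alpha. \tag{9}$$

Put $e=\phi-\psi$. We call $\psi$ *close at $\xi$* if
$$n^{-\gamma}\le\Delta,\qquad|\nabla e(\xi)|\le\frac{n\Delta}4,\qquad|e(\xi')|\le\frac\Delta4(1+n|\xi'-\xi|)^\gamma\ \text{ for }\xi'\in\Omega. \tag{10}$$

**Lemma 1.** *If $c_1$ is small enough and $\psi$ is close at $\xi$, then:*

*(a) $V\le CG$ outside $U$, and at every point of $U$ on or below either of the graphs of $\phi$ and $\psi$.*

*(b) $V^2\le Ce^{\varepsilon J_N}G^2$ everywhere.*

*(c) $V\ge c$ on and between the two graphs where $n|u'|\le c$.*

*Moreover,*
$$\int V^2(1+\alpha)^{2d}S\,df\le C\int G^2(1+\alpha)^{2d}df\le Cn^{-m}\Delta. \tag{11}$$

*Proof.* Suppose $\beta\le\alpha^2/6+C$. Treating the two signs of $\beta$ separately in (9) gives $z\le C'-c(\alpha^2+|\beta|)$. Then $V\le CG$ by (8).

Where $\beta>\alpha^2/6$, (9) gives $\alpha\le C\lambda$ and $z\le\beta\le C\lambda^2$. This region lies within $C\lambda/n$ of $f_0$, so it is contained in $U$ for small $c_1$. On it, both $V$ and $1/G$ are at most $e^{C\lambda}$. Since $\lambda\le\max(2,c_1J_N)$, this proves (b) for small $c_1$, and (a) outside $U$.

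Let $\gamma'=\min(\gamma,2)$. Taylor's formula and (10) show that, on and between the graphs,
$$|\beta|\le\tfrac14(1+n|u'|)+C|u'|^{\gamma'}/\Delta. \tag{12}$$
The right side also bounds $\beta$ below the graphs. If $\gamma\ge2$, its last term is $C(\lambda/n)(n|u'|)^2$, which is at most $\alpha^2/12$ for small $c_1$. If $\gamma<2$, that term is at most $C(n|u'|)^\gamma$, because $n^{-\gamma}\le\Delta$. In both cases $\beta\le\alpha^2/6+C$, which completes (a).

If $n|u'|$ is below a small constant, (12) gives $|\beta|\le1/3$. Then $\alpha\le Cn|u'|+n\Delta|\beta|\le1/2$. Thus $z\ge-1$, and (c) follows.

Finally, (a) and (b) give $V^2S\le CG^2$. The substitution $u\mapsto(nu',\beta)$ has $du=n^{-m}\Delta\,d(nu')\,d\beta$, and $(1+|nu'|^2+|\beta|)^{d-2r}$ is integrable in the new variables. This proves (11). ∎

## §3. Bias and variance of the edge statistic

We first estimate the two sides with one-sided kernels, following [11]. Let $L$ bound the Lipschitz constants in $\Phi$. Choose real $\kappa_\pm\in C_c^\infty$, supported in $\{\pm u_d>L|u'|+L+1\}$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Let $\hat c(k)$ be the average of all available products $x_tx_{t+k}$. For $b\in\{H,H_1\}$ set
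$$\hat S_\pm^b(f)=\sum_{|k|_\infty\le N/2}\hat\kappa_\pm(bk)\,\hat c(k)\,e^{-2\pi ik\cdot f}. \tag{13}$$

The mean of (13) is $\int\kappa_\pm(u)S(f+bu)\,du$, up to an error smaller than every power of $1/N$. The covariance matrix of the data has norm at most $2M$, so the variance is at most
$$CN^{-d}\sum_k|\hat\kappa_\pm(bk)|^2\le C(Nb)^{-d}.$$
The stochastic error is a trigonometric polynomial, so its supremum is controlled by its values on a grid of $CN^d$ points. By (4), it is uniformly at most $(Nb)^{-d/2}\log^2N$ on an overwhelming event $\mathcal A$.

Let $f$ lie in a fixed compact neighborhood of $\Omega_1\times I$ in $U$. If $f$ is above the edge or within $b$ of it, $\kappa_+$ sees only the upper side. Thus $\hat S_+^b$ estimates $e^{-J}B$ with bias $O(b^s)$. Likewise $\hat S_-^b$ estimates $A+e^{-J}B$ below the edge or within $b$ of it. At vertical distance more than $Cb$ from the edge, both kernels see the same side.

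Let $\hat\Gamma$ be the part of $\Omega_1\times I$ where $\hat S_-^{H_1}-\hat S_+^{H_1}\ge1/(2M)$. On $\mathcal A$, and within $\Omega_1\times I$, we therefore have
$$\{|\eta-\phi(\xi)|\le H_1\}\subset\hat\Gamma\subset\{|\eta-\phi(\xi)|\le CH_1\}. \tag{14}$$

Let $\hat A$ be $\hat S_-^H-\hat S_+^H$ truncated to $[0,M]$. Let $\hat B_J$ be $\hat S_+^H$ truncated to $[0,Me^{-J}]$. On $\mathcal A$ and within $H$ of the edge, these estimate $A$ and $e^{-J}B$ with error at most
$$\rho_N=CN^{-sd/(2s+d)}\log^2N.$$

The edge statistic compares the power in the window (7) with the power predicted by the trial edge:
$$Y(\xi,\psi)=n^m\Big[\,|y(V)|^2-\int_UV^2\hat S_\psi\Big],\qquad\hat S_\psi=\hat A\,1\{\eta\le\psi\}+\hat B_J. \tag{15}$$

**Lemma 2.** *At points $\xi$ where $\psi$ is close,*
$$Y(\xi,\psi)=\int_\Omega K(\xi,\xi')e(\xi')\,d\xi'+\zeta(\xi,\psi)+R(\xi,\psi),$$
*with the following properties.*

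*(i) $K$ is nonrandom, $0\le K\le Cn^m(1+n|\xi'-\xi|)^{-4r}$, and $\int K\,d\xi'\ge c$.*

*(ii) $\zeta$ is a centered quadratic form. At two such points,*
$$|\mathrm{Cov}[\zeta(\xi,\psi),\zeta(\xi',\psi)]|\le C\Delta^2(1+n|\xi-\xi'|)^{-2d}.$$

*(iii) On $\mathcal A$, $|R|\le Cn^{-\gamma}+o(\Delta N^{-\mu})$ uniformly.*

The term $Cn^{-\gamma}$ is needed only in Sec. 6.

*Proof.* Let $S_\psi$ be (1) with $\psi$ in place of $\phi$. Then $n^m\int_UV^2(S-S_\psi)=\int Ke$, where $K(\xi,\xi')$ is $n^m$ times the average of $V^2A$ over the vertical segment between the graphs at $\xi'$. Lemma 1(a) and (c) give (i).

Put $\zeta=n^m(|y(V)|^2-\mathbf E|y(V)|^2)$. Consider any two windows that satisfy (11) about touch points $f_0$ and $f_0'$. We have
$$1+n|f_0-f_0'|\le(1+n|f-f_0|)(1+n|f-f_0'|).$$
By the Cauchy–Schwarz inequality, the first integral in (5) is at most $Cn^{-m}\Delta(1+n|f_0-f_0'|)^{-d}$ in absolute value. The second obeys the same bound, because $-f_0'$ is at distance at least $c$ from $f_0$. The Gaussian fourth moment formula gives (ii).

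The remainder is
$$R=n^m\int_UV^2(S_\psi-\hat S_\psi)+n^m\int_{U^c}V^2S.$$
Both integrands are bounded by $CG^2$, by Lemma 1 and the truncations. By (11), the region $|u|>H/2$ contributes at most $C\Delta(nH)^{-2d}$. This is $o(\Delta N^{-\mu})$, since $nH\ge cN^{s/(2s+d)}/\log N$.

The region $|u|\le H/2$ is within $H$ of the edge. There
$$|\hat B_J-e^{-J}B|\le\min(\rho_N,Me^{-J})\le M\rho_N^{1-\varepsilon}e^{-\varepsilon J_N}.$$
We use Lemma 1(b) for this error and Lemma 1(a) for the error in $\hat A$. The region contributes at most $C\Delta\rho_N^{1-\varepsilon}=o(\Delta N^{-\mu})$. ∎

## §4. Data adaptive multistage estimate

Lemma 2 applies only when the trial edge is already within one resolution width of the truth. We therefore reduce the halfwidth and the resolution together. The use of successively finer nets with bounded local cardinality goes back to Le Cam [6].

Fix $\xi_0\in\Omega_0$. Let $Q_h=\xi_0+[-h,h]^m$ and $\|e\|_h=\sup_{Q_h}|e|$, where $h$ is small enough that $Q_{2h}\subset\Omega_1$. Divide $Q_h$ into $q^m$ equal cubes. Write $[g]_h$ for the largest absolute value of the averages of $g$ over these cubes.

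**Lemma 3.** *There are constants $q,C_0,c_0$ with the following property. If $nh\ge C_0$ and $\|e\|_h+h^\gamma\le c_0\Delta$, then $\psi$ is close at every point of $Q_h$, and $\ell(\xi)=\int K(\xi,\xi')e(\xi')d\xi'$ satisfies*
$$c\|e\|_h-Ch^\gamma\le[\ell]_h\le C(\|e\|_h+h^\gamma).$$

*Proof.* Put $v=\|e\|_h+h^\gamma$. The Taylor polynomial of $e$ at $\xi_0$ is bounded by $Cv$ on $Q_h$. By equivalence of norms, its coefficients of order $k$ are $O(vh^{-k})$. Hence
$$|e(\xi')|\le Cv\,(1+|\xi'-\xi_0|/h)^\gamma\ \text{ on }\Omega,\qquad|\nabla e|\le Cv/h\ \text{ on }Q_{2h}. \tag{16}$$
This gives (10) when $nh\ge1$ and $c_0$ is small.

For $\xi\in Q_h$, (16) also gives
$$|e(\xi')-e(\xi)|\le Cv\,\frac{|\xi'-\xi|}h\Big(1+\frac{|\xi'-\xi|}h\Big)^\gamma.$$
By Lemma 2(i), $\ell(\xi)=\bar K(\xi)e(\xi)+O(v/(nh))$, where $\bar K=\int K\,d\xi'\in[c,C]$. The upper bound follows.

On a subcube containing a maximum point of $|e|$, the function $e$ varies by at most $Cv/q$. The average of $\ell$ there is at least $c\|e\|_h-Cv(1/q+1/C_0)$ in absolute value. Take $q$ and $C_0$ large. ∎

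Define the halfwidths
$$h_0=\max\big\{(\Delta_*^2N^{-m})^{1/(2\gamma+m)},\ C_0/n_*\big\},\qquad h_j=2^jh_0. \tag{17}$$
Then $h_0^\gamma\asymp\delta=O(1/N)$. Let $j^*$ be the largest $j$ with $h_j^\gamma\le H_1$. Let $\mathcal N_j$ be a maximal $h_j^\gamma$-separated subset of $\Phi$ for $\|\cdot\|_{h_j}$. It is finite, and we order it to break ties. With $C_1$ chosen in the proof below, set
$$C_2=(2^{\gamma+1}C_1+2)/c_0,\qquad\Delta_j=\max(\Delta_*,C_2h_j^\gamma).$$
The estimate is computed as follows.

0) Evaluate the pilot estimates $\hat A$, $\hat B_J$ and $\hat\Gamma$.

1) Choose $\psi_{j^*}\in\mathcal N_{j^*}$ whose graph over $Q_{h_{j^*}}$ lies in $\hat\Gamma$. If there is none, take the first element.

2) For $j=j^*-1,\dots,0$, evaluate (15) at resolution $\Delta_j$. Let $\psi_j$ minimize $[Y(\cdot,\psi)]_{h_j}$ among the $\psi\in\mathcal N_j$ with $\|\psi-\psi_{j+1}\|_{h_j}\le(2^\gamma C_1+1)h_j^\gamma$. This set is nonempty by maximality.

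3) Put $\hat\phi(\xi_0)=\psi_0(\xi_0)$.

**Theorem 1.** *Assume (2). There are $C$ and $N_0$ such that, for all $N\ge N_0$, $1\le J\le\infty$ and $\xi_0\in\Omega_0$,*
$$\sup_{S\in\mathcal F_J}\mathbf E\,|\hat\phi(\xi_0)-\phi(\xi_0)|^2\le C\delta^2.$$
*The same bound is attainable for the integrated square error on $\Omega_0$.*

*Proof.* Let $\mathcal C_j$ be the set of $\psi\in\mathcal N_j$ with $\|\phi-\psi\|_{h_j}\le(2^{\gamma+1}C_1+1)h_j^\gamma$. This set is nonrandom. By (16), the rescaled differences $h_j^{-\gamma}e(\xi_0+h_j\,\cdot)$ are uniformly bounded and Lipschitz on $[-1,1]^m$. They are 1-separated, so $|\mathcal C_j|\le C$.

Let $n_j$ correspond to $\Delta_j$ in (6). If $n_j=n_*$, then $n_jh_j\ge2^jC_0$. Otherwise $\Delta_j=C_2h_j^\gamma$, and
$$n_jh_j\ge ch_j^{1-\gamma}\ge cH_1^{-(\gamma-1)/\gamma},$$
which grows as a power of $N$. Since $2^j\le N$, in both cases $n_jh_j\ge\max(C_0,c2^{cj})$. Lemma 3 thus applies throughout $\mathcal C_j$.

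*The noise.* Say that stage $j$ *fails* if $[\zeta(\cdot,\psi)]_{h_j}>h_j^\gamma$ for some $\psi\in\mathcal C_j$. By Lemma 2(ii), each subcube average of $\zeta$ has variance at most $C\Delta_j^2(n_jh_j)^{-m}$. By (4), the failure probability is at most $Ce^{-c\tau_j}$, where
$$\tau_j=h_j^\gamma(n_jh_j)^{m/2}/\Delta_j.$$
If $\Delta_j=\Delta_*$, then $n_j=n_*$, and (17) gives $\tau_j\ge c2^{j(\gamma+m/2)}$. Otherwise $\tau_j=(n_jh_j)^{m/2}/C_2$. So always $\tau_j\ge c2^{cj}$.

*The remainder.* We have $\Delta_jN^{-\mu}=O(h_j^\gamma)$. This is clear if $\Delta_j=C_2h_j^\gamma$. If $\Delta_j=\Delta_*$, it follows from $\Delta_*\le1/n_*$ and
$$h_0^\gamma/\Delta_*\ge(\Delta_*N^\gamma)^{-m/(2\gamma+m)}\ge cN^{-\mu}.$$
Also $n_j^{-\gamma}\le h_j^\gamma$. On $\mathcal A$ and for large $N$, Lemma 2(iii) now gives $|R|\le Ch_j^\gamma$, with $C$ independent of $C_1$.

*The induction.* Suppose that $\mathcal A$ holds and stage $j$ does not fail. Then for $\psi\in\mathcal C_j$,
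$$c\|\phi-\psi\|_{h_j}-Ch_j^\gamma\le[Y(\cdot,\psi)]_{h_j}\le C\|\phi-\psi\|_{h_j}+Ch_j^\gamma,$$
with constants independent of $C_1$. Take $C_1\ge3C/c$ for these constants.

If $\|\phi-\psi_{j+1}\|_{h_{j+1}}\le C_1h_{j+1}^\gamma$, every candidate in step 2 belongs to $\mathcal C_j$, and one candidate is within $h_j^\gamma$ of $\phi$. Comparing the minimizer with that candidate gives $\|\phi-\psi_j\|_{h_j}\le C_1h_j^\gamma$. By (14), the induction starts at $j^*$ if $C_1$ is large enough.

On $\mathcal A$, the final error is therefore at most $C_1h_0^\gamma$ if no stage fails. If $j$ is the largest failing index, the constraint in step 2 bounds the error by
$$C_1h_{j+1}^\gamma+C\sum_{i\le j}h_i^\gamma\le Ch_j^\gamma.$$
Hence the mean square error is at most
$$Ch_0^{2\gamma}\Big(1+\sum_{j\ge0}2^{2\gamma j}\exp(-c2^{cj})\Big)+\mathbf P(\mathcal A^c)\le C\delta^2.$$
For the integrated error, compute the estimate on a grid of mesh $\delta$ and use the nearest grid value. ∎

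The procedure uses $\gamma$, $s$ and $M$. The height $J$ can be taken from the data.

**Theorem 2.** *Assume (2). There is an estimate that does not depend on $J$ and that, for every $1\le J\le\infty$, satisfies the bounds of Theorem 1 over the densities in $\mathcal F_J$ with $B\ge1/M$.*

*Proof.* Fix a ball in $U$ lying above $\Omega\times I$. Let $W(u)=\prod_i\cos^{2n_*}(\pi u_i)$. Let $Z$ be the average of $|y(W(\cdot-f))|^2/\int W^2$ over $f$ in the concentric ball of half the radius.

These windows are at most $e^{-cN}$ outside the full ball. Both $\int W$ and $\int W^2$ have order $N^{-d/2}$. From (5) and $\|W*W\|_2\le\|W\|_1\|W\|_2$, there is $c_2>0$ with
$$ce^{-J}\le\mathbf EZ\le Ce^{-J}+e^{-2c_2N},\qquad\sqrt{\mathrm{Var}\,Z}\le Ce^{-J}N^{-d/4}+e^{-2c_2N}.$$

Put $\hat J=\max\{1,\lfloor-\log(Z+e^{-c_2N})\rfloor\}$. By (4), the event $|\hat J-\min(J,c_2N)|\le C$ is overwhelming. On it, $\hat J$ takes one of a bounded number of values $J'$. For each of them, $\min(J',N)\ge cJ_N$, and $S$ belongs to $\mathcal F_{J'}$ with $M$ replaced by $Me^C$.

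Run the estimate with $\hat J$ and this larger constant. Its risk is at most the sum of the risks for these values $J'$, plus the exceptional probability. ∎

## §5. Lower bounds

We now show that no taper is much sharper at the edge than (7). Put $\Delta_J=1/(NJ_N)$. For $J=\infty$, the next lemma is a trigonometric form of the Nikol'skii inequality on a ball; see [1].

**Lemma 4.** *Let $\mathcal B\subset\mathbb T^k$ be a closed ball of fixed radius $R_0\le1/4$. Let $p$ be a trigonometric polynomial of degree at most $N$ in each variable. If $\mathrm{dist}(f,\mathcal B)\le\Delta_J$, then*
$$|p(f)|^2\le C\,\frac{N^{k-1}}{\Delta_J}\int|p|^2\,(1_{\mathcal B}+e^{-J}),$$
*where $C$ depends only on $k$ and $R_0$.*

*Proof.* Normalize so that $\max(\sup_{\mathcal B}|p|,\ e^{-J/2}\sup|p|)=1$. By Chebyshev's growth bound, a trigonometric polynomial of degree $N$ that is bounded by one on a fixed arc is bounded by $e^{CN}$ everywhere. Apply this in each variable, starting from a cube in $\mathcal B$. Combined with $\sup|p|\le e^{J/2}$, it gives
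$$\log|p(w)|\le CJ_N+CN|\mathrm{Im}\,w|,\qquad w\in\mathbb C^k. \tag{18}$$

Let $f\in\mathcal B$, let $\omega$ be a unit vector pointing from $f$ to the center, and put $R_1=R_0J_N/N$. The subharmonic function $\log|p(f+v\omega)|$ is at most $CJ_N$ on the complex disc $|v|\le R_1$. It is at most zero on the slit $[0,R_1]$.

The map $v\mapsto\sqrt{v/R_1}$ takes the slit disc to a half disc. So the harmonic measure of the circle, seen from $v$, is at most $C\sqrt{|v|/R_1}$. Therefore
$$\log|p(f+v\omega)|\le CJ_N\sqrt{|v|/R_1}\le C\sqrt{|v|/\Delta_J},\qquad|v|\le R_1.$$
If $R_1<\Delta_J$, then $J_N$ is bounded and we use (18) directly. In either case $|p(f+v\omega)|\le C$ for $|v|\le\Delta_J$. Thus $|p|\le C$ within $\Delta_J$ of $\mathcal B$, and the radial derivative is at most $C/\Delta_J$ on $\mathcal B$.

Next let $O_v$ be a plane rotation about the center through the angle $v$. The entire periodic function $v\mapsto p(O_vf)$ is bounded by one on the real axis. By (18), it is bounded by $e^{CN}$ for $|\mathrm{Im}\,v|\le1$. The three lines theorem bounds it by $C$ for $|\mathrm{Im}\,v|\le1/N$. So the angular derivatives are at most $CN$ on $\mathcal B$.

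It remains to show that the integral in the lemma is at least $c\Delta_JN^{1-k}$. If $e^{-J/2}\sup|p|=1$, this follows from $\sup|p|^2\le(2N+1)^k\int|p|^2$.

Otherwise $|p(f_1)|=1$ at some $f_1\in\mathcal B$. This point lies on the boundary of a ball of radius $R_0/2$ contained in $\mathcal B$. Both derivative bounds hold for that ball as well. They give $|p|\ge1/2$ on a sector of depth $c\Delta_J$ and angular width $c/N$, which has the required measure. ∎

**Theorem 3.** *There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $1\le J\le\infty$, every estimate has maximal mean square error at least $c\delta^2$ over $\mathcal F_J$. This holds at each $\xi_0\in\Omega_0$ and in $L^2(\Omega_0)$.*

*If $J_N\le N^{\gamma-1}$, which is automatic for $\gamma\ge2$, the bound is also local. Let $\phi_0\in C^2(\overline\Omega)$ have $\|\phi_0\|_{C^\gamma}<M$ and values in the interior of $I$. Let $S_0\in\mathcal F_J$ have edge $\phi_0$ and satisfy $S_0\ge e^{-J}/M$ everywhere. Then the bound holds, with constants depending on $\phi_0$, over the densities obtained from $S_0$ by moving only the edge and its mirror image, by at most $\delta$.*

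*Proof.* Suppose first that $J_N\le N^{\gamma-1}$, and put $h=(\Delta_J^2N^{-m})^{1/(2\gamma+m)}$. Then $Nh\ge1$, $h^\gamma\asymp\delta$ and
$$h^\gamma=\Delta_J(Nh)^{-m/2}\le\Delta_J.$$
Add to $\phi_0$ a number $l$ of disjoint smooth bumps of width $h$ and height $ah^\gamma$, centered in $\Omega_0$. For a small constant $a$, the resulting density $S$ is in $\mathcal F_J$. We have $|S-S_0|\le M1_D$, where $D$ is the region between the graphs together with its mirror image.

Let $T$ and $T_0$ be the covariance matrices. Their quadratic forms are $\int|p|^2S$ and $\int|p|^2S_0$, where $p$ is the trigonometric polynomial with the given coefficient vector. In particular $T_0$ is positive definite, even for $J=\infty$. Put $X=T_0^{-1/2}(T-T_0)T_0^{-1/2}$.

Apply Lemma 4 with $k=1$ on each vertical line, using an interval that ends at the edge. Integrating in $\xi$ gives
$$\|X\|_{\rm op}\le M\sup_p\frac{\int_D|p|^2}{\int|p|^2S_0}\le\frac{Cah^\gamma}{\Delta_J}.$$

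Since $\phi_0$ is $C^2$, each edge point over $\Omega_1$ lies on a ball of fixed radius on which $S_0\ge1/M$. The matrix $X$ is an integral over $D$ of rank one matrices. Lemma 4 with $k=d$ therefore bounds its trace norm:
$$\|X\|_1\le M\int_D\sup_p\frac{|p(f)|^2}{\int|p|^2S_0}\,df\le\frac{Ca\,l\,h^{\gamma+m}N^m}{\Delta_J}.$$

For small $a$ we have $\|X\|_{\rm op}\le1/2$. The Kullback–Leibler divergence then satisfies
$$\mathrm{KL}(\mathbf P_S\|\mathbf P_{S_0})=\tfrac12\mathrm{tr}\,[X-\log(1+X)]\le\|X\|_{\rm op}\|X\|_1\le Ca^2l. \tag{19}$$

One bump at $\xi_0$ and the two-point inequality give the pointwise bound. For the integrated bound, the Varshamov–Gilbert lemma supplies $\exp(ch^{-m})$ bump patterns that differ pairwise in at least $ch^{-m}$ places. Each has $l\le Ch^{-m}$. For small $a$, (19) and Fano's inequality give the result [14, Ch. 2]. Taking $\phi_0$ constant and $S_0=1\{|\eta|\le\phi_0\}+e^{-J}$ proves the global statement in this case.

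If $J_N>N^{\gamma-1}$, then $\delta\asymp N^{-\gamma}$. Let $\eta_0$ be the midpoint of $I$, and define on the whole torus
$$\phi_\pm(\xi)=\eta_0\pm aN^{-\gamma}\cos2\pi N(\xi_1-\xi_{0,1}),\qquad S_\pm=1\{-\phi_\pm(-\xi)\le\eta\le\phi_\pm(\xi)\}+e^{-J}.$$
Both densities lie in $\mathcal F_J$ for small $a$, and both have period $1/N$ in $\xi_1$. Their covariances at observable lags $k$ vanish unless $k_1=0$. For $k_1=0$ the covariances agree, since $\phi_+$ and $\phi_-$ have the same distribution of values. The two laws coincide, while the edges differ by order $N^{-\gamma}$ in both losses. ∎

Inserting the estimated edge into the one-sided smoother gives an optimal estimate of the density itself.

**Corollary.** *Under (2), the minimax integrated square error for $S$ on $\Omega_0\times I$, over $\mathcal F_J$, has order $N^{-2sd/(2s+d)}+\delta$, uniformly in $J$.*

*Proof.* Use $\hat S_-^H$ below $\hat\phi$ and $\hat S_+^H$ above it, truncated to $[0,2M]$. By Sec. 3, each has mean square error $O(H^{2s})$ on its own side of the true edge. The misclassified region has expected measure $O(\delta)$.

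The hypotheses in the proof of Theorem 3 give the lower bound $c\delta$, because the squared $L^2$ distance between those densities is the $L^1$ distance between their edges.

For the other term, start from $S_0=1\{|\eta|\le\eta_0\}+e^{-J}$. Add to $A$ bumps of width $H$ and height $aH^s$ below the edge. Then $\|X\|_{\rm op}\le aH^s$, so the divergence is at most $a^2N^dH^{2s}=a^2H^{-d}$. There are order $H^{-d}$ bumps, and Fano's inequality gives $cH^{2s}$. ∎

## §6. Dispersion surfaces

Random waves with dispersion relation $\eta=\phi(\xi)$ have a spectral measure concentrated on a surface. For known $0\le\sigma\le1$, let $\mathcal G_\sigma$ be the class of even spectral measures $F$ of total mass at most $2M$ that on $U$ have the form
$$F(df)=A(\xi)\,d\xi\,\delta_{\phi(\xi)}(d\eta)+\sigma^2df.$$
Here $\delta_{\phi(\xi)}$ is a point mass, $\phi\in\Phi$, and $A$ is an unknown measurable function with values in $[1/M,M]$. No smoothness of $A$ is assumed.

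The resolution is now $\sigma N^{-3/2}$, as for one sinusoid in noise [9]. It improves as a power of the signal-to-noise ratio, whereas the resolution of a jump improves as its logarithm.

**Theorem 4.** *For $\gamma>1$ and large $N$, the minimax root mean square error for $\phi$ over $\mathcal G_\sigma$, at each point of $\Omega_0$ and in $L^2(\Omega_0)$, has order*
$$\big(\sigma^2N^{-d-2}\big)^{\gamma/(2\gamma+m)}+N^{-\gamma},$$
*uniformly in $0\le\sigma\le1$.*

*Proof.* Redefine $\Delta_*=\sigma n_*^{-3/2}\le1/n_*$ and $H_1=N^{-1/2}$. We supply a statistic that satisfies Lemma 2 and a set that satisfies (14) on an overwhelming event. The proof of Theorem 1 then applies unchanged, and (17) gives the stated rate.

*The statistic.* Let $V_0$ be the window (7) with the first term of $z$ omitted. Then $0\le V_0\le C(1+\alpha)^{-2r}$, and $V_0\ge c$ for $\alpha\le1$. Choose a real trigonometric polynomial $g$, with bounded degree and coefficients, such that on $U$
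$$g=u_d-\psi(\xi+u')+\psi(\xi)+O(|u|^\gamma).$$
To obtain it, take the Taylor polynomial and replace each $u_i$ by a fixed trigonometric polynomial equal to $u_i+O(|u_i|^{\lceil\gamma\rceil})$. Everywhere $|g|\le C|u|$. Define
$$Y(\xi,\psi)=n^m\Big[\mathrm{Re}\;y(V_0)\overline{y(gV_0)}-\sigma^2\int_UV_0^2\,g\,df\Big].$$

On the true surface, $g=e(\xi+u')+O(|u|^\gamma)$. Hence $\mathbf EY=\int Ke+O(n^{-\gamma})$, where $K=n^mAV_0^2$ is evaluated on the surface. The contribution from outside $U$ is $O(n^{m-4r})$ and is included in the error. By (10), $\alpha\le1$ on the surface when $n|u'|\le c$. This proves (i) and (iii).

For (ii), it suffices to check that $\sqrt\Delta\,V_0$ and $gV_0/\sqrt\Delta$ satisfy the final bound in (11), with $F$ in place of $S\,df$. This is immediate for the first window. The second has three contributions.

- On the surface, (10) gives $|g|\le C\Delta(1+\alpha)^\gamma$, which contributes $Cn^{-m}\Delta$.
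- The noise contributes $C\sigma^2n^{-d-2}/\Delta$. This is at most $Cn^{-m}\Delta$, since $\Delta\ge c\sigma n^{-3/2}$.
- The complement of $U$ contributes $Cn^{2d-4r}/\Delta$. This is at most $Cn^{-m}\Delta$, since $\Delta\ge n^{-\gamma}$.

*The pilot.* Take $n=n_*$, and let $V_f$ be the window $V_0$ centered at $f$. For $f\in\Omega_1\times I$ put
$$Z(f)=n^d\int_{|f'-f|\le2H_1}|y(V_{f'})|^2df'.$$
Its mean is the integral against $F$ of the bounded weight $n^d\int_{|f'-f|\le2H_1}V_{f'}^2\,df'$. This weight is at least $c$ within $3H_1/2$ of $f$, and is $O(H_1^{4r-d})$ beyond $3H_1$. So $\mathbf EZ\le CH_1^m$ always. Within $5H_1/4$ of the surface, $\mathbf EZ\ge cH_1^m$. Farther than $3H_1$ from it, $\mathbf EZ\le CH_1^d$.

The positive semidefinite kernel $n^d\int V_{f'}V_{f''}dF$, restricted to the ball of integration, has trace $\mathbf EZ$. By Schur's test its operator norm is at most $C\sup_{f'}\int V_{f'}dF\le Cn^{-m}$. The second covariance in (5) is $O(n^{-2r})$. Therefore
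$$\mathrm{Var}\,Z\le Cn^{-m}H_1^m=CH_1^{2m}(nH_1)^{-m}.$$
Evaluate $Z$ on a grid of mesh $1/N$. Let $\hat\Gamma$ consist of the points whose nearest grid value exceeds a small constant times $H_1^m$. By (4), (14) holds on an overwhelming event.

*The lower bound.* Take $A=1$ and represent the field as
$$x_t=\sigma w_t+\sqrt2\int_\Omega\big[\cos(2\pi t\cdot f)\,dZ_1(\xi)+\sin(2\pi t\cdot f)\,dZ_2(\xi)\big],\qquad f=(\xi,\phi(\xi)),$$
with independent Gaussian white noises $w,Z_1,Z_2$. Revealing $Z_1$ and $Z_2$ can only increase the divergence. For $\sigma>0$ this gives
$$\mathrm{KL}(\mathbf P_\phi\|\mathbf P_{\phi_0})\le C\sigma^{-2}N^{d+2}\|\phi-\phi_0\|_2^2.$$
With bumps of width $h=(\sigma^2N^{-d-2})^{1/(2\gamma+m)}$, this is the bound (19), and the first term of the rate follows. The pair $\phi_\pm$ of Sec. 5, with $A=1$ on all of $\mathbb T^m$, again gives identical laws. This yields the term $N^{-\gamma}$. ∎

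## §7. Summary

For the Gaussian model (1), under the smoothness condition (2), the minimax error in locating a spectral edge has the order (3) at every height $1\le J\le\infty$. The data resolve the edge in cells of length $1/N$ along it and width $1/(N\min(J,N))$ across it. A taper whose main lobe touches the edge from the quiet side attains this resolution, and Lemma 4 shows that no estimate improves on the resulting rate. The height need not be known when the background is bounded below by a constant times $e^{-J}$. For a dispersion surface in white noise of known variance $\sigma^2\le1$, the cell width is $\sigma N^{-3/2}$.

These results determine orders of magnitude. They do not give the leading constants, and the estimates require the smoothness $\gamma$.
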